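# Worst-case convergence of simple slice samplers

Claude

*Autonomous unpublished manuscript*

We determine how slowly the simple slice sampler can converge on a log-concave target. From the mode, or from any tempered version of the target, the density $e^{-\|x\|}$ is exactly the slowest, at every iteration and in every $f$-divergence. From arbitrary starting points we obtain a total variation bound with the optimal geometric rate. It replaces the 530 iterations of Roberts and Rosenthal (1999) by 9, under the same hypotheses, and 9 is best possible. In dimension $d$ we identify the worst-case number of iterations up to $o(d)$.

## 1. Introduction.

The *simple slice sampler* for a density $\pi$ moves from $x$ by drawing a height $y$ uniformly from $(0,\pi(x))$, and then a new point uniformly from the set $\{\pi\ge y\}$. See Mira and Tierney (2002) and Neal (2003) for background. Its convergence depends on $\pi$ only through the volume $Q(y)$ of this set, so a single bound can cover a large class of targets.

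The first such numerical bound is due to Roberts and Rosenthal (1999, Theorems 10 and 12). They assume that $\pi$ is bounded and that $yQ'(y)$ is non-increasing. From suitable starting points, they show that the total variation distance to stationarity after $n\geq 23$ steps is at most
$$0.054865\,(0.985015)^n(n-15.7043),$$
which is below $0.01$ when $n=530$. Roberts and Rosenthal (2002) obtain 525 iterations for the polar slice sampler.

Later work has concentrated on rates. Natarovskii, Rudolf and Sprungk (2021) proved that the spectral gap is at least $1/(k+1)$, essentially whenever $Q(e^{-t})^{1/k}$ is concave in $t$. The case $k=1$ corresponds to the condition above. Rudolf and Schär (2023) and Schär (2023) extended this to other reference measures and to certain heavy-tailed targets, and Power *et al.* (2024) transferred such estimates to hybrid samplers. Hasenpflug (2026) gives Wasserstein bounds. Papp and Power (2026) bound coalescence times for spherically symmetric log-concave targets.

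The spectral results already indicate that 530 is far too large. However, they do not identify the smallest valid number of iterations, or the slowest target at a given time. These are the questions studied here.

Section 2 describes the classes of targets. In Section 3 we compare the slice samplers of two different targets, and deduce that each class has a member which is slowest at every iteration (Theorem 5). This includes classes with polynomial tails.

In Section 4 we solve the slowest chain in the log-concave case. The largest distance to stationarity after $n$ steps from the mode, over all log-concave densities on $\mathbf R^d$, is exactly
$$\big\|\mathcal L\big((1-(U_1\cdots U_n)^{1/d})\,G_d\big)-\mathcal L(G_d)\big\|,$$
where the $U_i$ are uniform, $G_d$ is Gamma$(d,1)$, and all are independent (Theorem 7).

Section 5 treats arbitrary starting points. Theorem 12 implies that for every log-concave density on $\mathbf R^d$, with $h=\log(\sup\pi/\pi(x))$ and $n>d+2$,
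$$\|P^n(x,\cdot)-\nu\|\le \frac{\max(h,d)+\sqrt d}{\sqrt{2\pi d}}\;\frac{n+d-1}{n-d-2}\,\Big(\frac d{d+1}\Big)^n .$$
Its sharper form shows that the optimal replacement for 530 is 9 (Theorem 13). In Section 6 we find the limiting worst-case distance as $d\to\infty$ (Theorem 14).

## 2. Classes of targets: definitions and preliminaries.

Let $m$ be a $\sigma$-finite measure, and let $\pi\geq0$ be a bounded function with $0<Z=\int\pi\,dm<\infty$. We scale $\pi$ so that $\sup\pi=1$, discard the points where $\pi=0$, and put $\nu(dx)=Z^{-1}\pi(x)\,m(dx)$. Let $Q(y)=m\{\pi\ge y\}$, and assume that $Q(y)>0$ for $y<1$. A *mode* is a point with $\pi(x)=1$.

Given $X_n$, the sampler draws $Y_{n+1}$ uniformly from $(0,\pi(X_n))$. It then draws $X_{n+1}$ from the normalised restriction of $m$ to $\{\pi\ge Y_{n+1}\}$. We write $P$ for its kernel, and $\|\mu-\nu\|=\sup_C|\mu(C)-\nu(C)|$.

We work on a logarithmic scale, with
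$$h(x)=-\log\pi(x),\qquad W(t)=Q(e^{-t}),\qquad H_n=h(X_n),\qquad T_n=-\log Y_n .$$
Throughout, $\eta$ denotes an Exp(1) variable, $U$ a uniform variable on $(0,1)$, and $G_a$ a Gamma$(a,1)$ variable, each independent of everything else. The two half-steps $H_n\to T_{n+1}$ and $T_n\to H_n$ have transition operators
$$Af(s)=\mathbf Ef(s+\eta),\qquad Bf(t)=\frac1{W(t)}\int_{[0,t]}f(s)\,W(ds).$$
Here $W(ds)$ is the image of $m$ under $h$, which may have an atom at $0$. Both operators preserve non-decreasing functions and non-increasing functions. This is the stochastic monotonicity observed by Roberts and Rosenthal (1999).

Let $(H,T)$ have the stationary law $Z^{-1}e^{-t}\mathbf 1_{s\le t}\,W(ds)\,dt$. Thus $T=H+\eta$, and $A$ and $B$ are the two conditional expectation operators of this pair. By the *relative density* of $H_n$ or $T_n$ we mean its density with respect to $\mathcal L(H)$ or $\mathcal L(T)$. Fubini's theorem gives the following rules.

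* If $H_n$ has relative density $r$, then $T_{n+1}$ has relative density $Br$.
* If $T_n$ has relative density $q$, then $H_n$ has relative density $Aq$, and $X_n$ has density $(Aq)\circ h$ with respect to $\nu$.

In particular, $\|\mathcal L(X_n)-\nu\|=\|\mathcal L(H_n)-\mathcal L(H)\|$ for $n\ge1$. If $X_0=x$, then $T_1$ has relative density
$$q_1(t)=Ze^{h(x)}\,\mathbf 1_{t>h(x)}/W(t). \tag{2.1}$$

Let $k\ge1$ be real, and let $k<\beta\le\infty$. Put $e_\beta(t)=\beta(e^{t/\beta}-1)$, with $e_\infty(t)=t$. We say that $\pi\in\mathcal C(k,\beta)$ if
$$W(t)^{1/k}\ \text{ is a concave function of }\ e_\beta(t),\qquad t>0 .$$
We abbreviate $\mathcal C(k,\infty)$ to $\mathcal C(k)$. Apart from regularity conditions, $\mathcal C(k)$ is the class $\Lambda_k$ of Natarovskii *et al.* (2021).

**Proposition 1.** *(a) Suppose $Q$ is differentiable on $(0,1)$. If $yQ'(y)$ is non-increasing there, then $\pi\in\mathcal C(1)$. If $y^{1+1/\beta}Q'(y)$ is non-increasing there, with $\beta>1$, then $\pi\in\mathcal C(1,\beta)$.*

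*(b) Let $m$ be Lebesgue measure on $\mathbf R^d$. If $\pi$ is log-concave, then $\pi\in\mathcal C(d)$. If $\pi^{-1/\beta}$ is convex, with $\beta>d$, then $\pi\in\mathcal C(d,\beta)$.*

**Proof.** For (a), the derivative of $W(t)$ with respect to $e_\beta(t)$ is $-y^{1+1/\beta}Q'(y)$ at $y=e^{-t}$. For (b), the function $e_\beta\circ h$ is convex, and we apply the Brunn–Minkowski inequality to its sublevel sets. ∎

The *model* of the class $\mathcal C(k,\beta)$ is the Lebesgue density $\tilde\pi(x)=(1+x^{1/k}/\beta)^{-\beta}$ on $[0,\infty)$, read as $\exp(-x^{1/k})$ when $\beta=\infty$. Tildes will always refer to the model, so that $\widetilde W(t)=e_\beta(t)^k$. When $k=d$, the densities $(1+\|x\|/\beta)^{-\beta}$ and $e^{-\|x\|}$ on $\mathbf R^d$ have the same volume functions as the respective models, up to a constant factor. They therefore give the same chains $(\widetilde H_n,\widetilde T_n)$.

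**Lemma 2.** *If $\pi\in\mathcal C(k,\beta)$, there is a non-decreasing 1-Lipschitz function $\psi$ on $[0,\infty)$, with $\psi(0)=0$, such that $\psi(\widetilde H)$ has the law of $H$.*

In other words, $H$ is smaller than $\widetilde H$ in the dispersive order (Shaked and Shanthikumar, 2007). Comparisons of the variances and Laplace transforms of these variables are due to Fradelizi, Madiman and Wang (2015) and Fradelizi, Li and Madiman (2015). Lemma 2 is only a tool here, and we claim no priority for it. A full proof is given in the Appendix.

## 3. Comparing two slice samplers.

Fix $\pi\in\mathcal C(k,\beta)$. We construct both stationary pairs on one probability space, by setting
$$H=\psi(\widetilde H),\qquad T=H+\eta,\qquad \widetilde T=\widetilde H+\eta .$$
Both $T$ and $\widetilde T$ have positive densities on $(0,\infty)$. Hence there is an increasing bijection $\varphi$ of $(0,\infty)$ such that $\varphi(\widetilde T)$ has the law of $T$. Since $T\le\widetilde T$, we have $\varphi(t)\le t$.

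Let $\mathcal M^+$ and $\mathcal M^-$ be the sets of $[0,\infty]$-valued functions which are non-decreasing and non-increasing, respectively. Let $\mathcal M$ be either one of them. We write $\xi\preceq\xi'$ if $\mathbf Ea(\xi)\le\mathbf Ea(\xi')$ for all $a\in\mathcal M$.

We first show that the model pair is the more strongly dependent of the two, and then carry this along the chain. The first step is a single-crossing argument of the kind used by Lehmann (1988). The second adapts an idea from the dependence ordering of monotone Markov processes (Hu and Pan, 2000; Daduna and Szekli, 2006).

**Lemma 3.** *If $a,b\in\mathcal M$, then $\mathbf E[a(\widetilde H)\,b(T)]\le\mathbf E[a(\widetilde H)\,b(\varphi(\widetilde T))]$.*

**Proof.** Fix $t>0$, and put
$$\begin{aligned}D(y)&=\mathbf P(\varphi(\widetilde T)>\varphi(t)\mid\widetilde H=y)-\mathbf P(T>\varphi(t)\mid\widetilde H=y)\\&=\min(1,e^{y-t})-\min(1,e^{\psi(y)-\varphi(t)}).\end{aligned}$$
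Then $D(y)\le0$ where $y-\psi(y)\le t-\varphi(t)$, and $D(y)\ge0$ elsewhere. The function $y-\psi(y)$ is non-decreasing, and $\mathbf ED(\widetilde H)=0$. It follows that $\mathbf E[D(\widetilde H)\mathbf 1_J(\widetilde H)]\ge0$ for every upper half-line $J$.

This proves the lemma when $a$ and $b$ are indicators of upper half-lines. The pairs $(\widetilde H,T)$ and $(\widetilde H,\varphi(\widetilde T))$ have the same marginals, so it also holds for two lower half-lines. The general case follows by integrating over the level sets of $a$ and $b$. ∎

**Proposition 4.** *Suppose that either*

*(i) $\widetilde H_0$ has a relative density in $\mathcal M$, and $H_0\preceq\psi(\widetilde H_0)$; or*

*(ii) $\mathcal M=\mathcal M^-$, and $H_0=\widetilde H_0=0$.*

*Then $H_n\preceq\psi(\widetilde H_n)$ for all $n\ge1$. In particular, if $\mathbf 1_J\in\mathcal M$, then*
$$\mathbf P(H_n\in J)-\mathbf P(H\in J)\le\|\mathcal L(\widetilde H_n)-\mathcal L(\widetilde H)\|. \tag{3.1}$$

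**Proof.** We use induction over half-steps. Suppose that $\widetilde H_n$ has relative density $\tilde r\in\mathcal M$, and that $H_n\preceq\psi(\widetilde H_n)$. If $b\in\mathcal M$ then $Ab\in\mathcal M$, so by Lemma 3,
$$\begin{aligned}\mathbf Eb(T_{n+1})\le\mathbf E\,Ab(\psi(\widetilde H_n))&=\mathbf E[\tilde r(\widetilde H)\,b(T)]\\&\le\mathbf E[\tilde r(\widetilde H)\,b(\varphi(\widetilde T))]=\mathbf Eb(\varphi(\widetilde T_{n+1})).\end{aligned}$$
Thus $T_{n+1}\preceq\varphi(\widetilde T_{n+1})$. Also $\widetilde T_{n+1}$ has relative density $\widetilde B\tilde r\in\mathcal M$.

Next suppose that $\widetilde T_n$ has relative density $\tilde q\in\mathcal M$, and that $T_n\preceq\varphi(\widetilde T_n)$. The variable $\varphi(\widetilde T_n)$ has density $q=\tilde q\circ\varphi^{-1}\in\mathcal M$ with respect to $\mathcal L(T)$. For $a\in\mathcal M$, Lemma 3 gives
$$\begin{aligned}\mathbf Ea(H_n)\le\mathbf E[q(T)\,Ba(T)]&=\mathbf E[q(T)\,a(\psi(\widetilde H))]\\&\le\mathbf E[\tilde q(\widetilde T)\,a(\psi(\widetilde H))]=\mathbf Ea(\psi(\widetilde H_n)).\end{aligned}$$
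Thus $H_n\preceq\psi(\widetilde H_n)$. Also $\widetilde H_n$ has relative density $A\tilde q\in\mathcal M$.

In case (i) the induction starts at $H_0$. In case (ii) it starts at $T_1$. Indeed, we may take $T_1=\widetilde T_1=\eta\ge\varphi(\eta)$, and the relative density of $\widetilde T_1$ is non-increasing by (2.1). Finally, (3.1) follows because $\mathbf P(H\in J)=\mathbf P(\psi(\widetilde H)\in J)$. ∎

For a continuous convex function $f$ on $[0,\infty)$, let $D_f(\mu\,|\,\nu)=\int f(d\mu/d\nu)\,d\nu$. Examples are total variation distance, relative entropy and $\chi^2$ divergence. For $0<\gamma<\infty$, let $\nu_\gamma$ be the tempered law, with $m$-density proportional to $\pi^\gamma$. Let $\nu_\infty$ be a point mass at a mode, if there is one.

**Theorem 5.** *Let $\pi\in\mathcal C(k,\beta)$ and $k/\beta<\gamma\le\infty$. Then for every $n\ge1$ and every continuous convex $f$,*
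$$D_f(\nu_\gamma P^n\,|\,\nu)\le D_f(\tilde\nu_\gamma\widetilde P^n\,|\,\tilde\nu).$$
*Since the model belongs to $\mathcal C(k,\beta)$, the right side is the maximum of the left side over the class.*

**Proof.** Take $\mathcal M=\mathcal M^+$ if $\gamma\le1$, and $\mathcal M=\mathcal M^-$ otherwise. If $\gamma=\infty$, we are in case (ii) of Proposition 4.

If $\gamma<\infty$, then $\widetilde H_0$ has relative density proportional to $e^{(1-\gamma)y}$, which is integrable since $\gamma>k/\beta$. Let $\xi$ have density proportional to $e^{(1-\gamma)\psi(y)}$ with respect to $\mathcal L(\widetilde H)$. This is integrable since $0\le\psi(y)\le y$, and $\psi(\xi)$ has the law of $H_0$. The likelihood ratio of $\widetilde H_0$ to $\xi$ is proportional to $e^{(1-\gamma)(y-\psi(y))}$, which belongs to $\mathcal M$. Hence $\xi\preceq\widetilde H_0$, and we are in case (i).

In both cases the relative density $r$ of $H_n$ belongs to $\mathcal M$. Let $\tilde r$ be that of $\widetilde H_n$. For $c\ge0$ the set $J=\{r>c\}$ has $\mathbf 1_J\in\mathcal M$. Therefore
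$$\begin{aligned}\mathbf E(r(H)-c)_+&=\mathbf P(H_n\in J)-c\,\mathbf P(H\in J)\\&\le\mathbf P(\psi(\widetilde H_n)\in J)-c\,\mathbf P(\psi(\widetilde H)\in J)\le\mathbf E(\tilde r(\widetilde H)-c)_+ .\end{aligned}$$
Both $r(H)$ and $\tilde r(\widetilde H)$ have mean 1. These inequalities thus say that $r(H)$ is smaller than $\tilde r(\widetilde H)$ in the convex order (Shaked and Shanthikumar, 2007, Section 3.A), which is the assertion. ∎

## 4. The slowest chain.

From now on $\beta=\infty$. Then $\widetilde H$ has the law of $G_k$, and
$$\widetilde H_{n+1}=U^{1/k}(\widetilde H_n+\eta). \tag{4.1}$$
This is a beta–gamma Gibbs sampler. Its polynomial eigenfunctions are known (see Diaconis, Khare and Saloff-Coste, 2008), and the next proposition is an instance of the mixture representation of bivariate gamma laws (Griffiths, 1969). We prove what we need directly.

Let $\rho_n=(U_1\cdots U_n)^{1/k}$, where the $U_i$ are independent uniform variables.

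**Proposition 6.** *Given $\widetilde H_0=y$, the variable $\widetilde H_n$ has the law of $(1-\rho_n)G_{k+N}$. Here, conditionally on $\rho_n$, the variable $N$ is Poisson with mean $y\rho_n/(1-\rho_n)$.*

**Proof.** Let $K_\rho(y,\cdot)$ be the stated law with $\rho_n$ replaced by a constant $\rho\in(0,1)$. Its Laplace transform at $\theta\geq 0$ is
$$(1+\theta(1-\rho))^{-k}\exp\Big(-\frac{y\rho\theta}{1+\theta(1-\rho)}\Big). \tag{4.2}$$
Applying this formula twice shows that $K_\rho K_{\rho'}=K_{\rho\rho'}$. By (4.1), the Laplace transform of $\widetilde H_1$ is
$$\int_0^1\frac{e^{-\theta uy}}{1+\theta u}\,ku^{k-1}\,du .$$
The substitution $u=\rho/(1+\theta(1-\rho))$ turns this into the integral of (4.2) against $k\rho^{k-1}d\rho$ on $(0,1)$. So the one-step kernel is $\mathbf EK_{\rho_1}$, and the $n$-step kernel is $\mathbf EK_{\rho_n}$. ∎

**Theorem 7.** *For all $n\ge1$ and $0<\gamma\le\infty$,*
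$$\max_{\pi\in\mathcal C(k)}\|\nu_\gamma P^n-\nu\|=\big\|\mathcal L\big((1-\rho_n+\rho_n/\gamma)\,G_k\big)-\mathcal L(G_k)\big\| .$$
*For $k=d$ this is also the maximum over log-concave densities on $\mathbf R^d$, and it is attained by $e^{-\|x\|}$.*

**Proof.** Under $\tilde\nu_\gamma$, the variable $\widetilde H_0$ has the law of $G_k/\gamma$. Averaging (4.2) over this law gives $(1+\theta(1-\rho+\rho/\gamma))^{-k}$. Now apply Theorem 5 and Proposition 1. ∎

To obtain numerical bounds, set
$$\lambda=\frac k{k+1},\qquad c_k=\frac{k^ke^{-k}}{\Gamma(k+1)},\qquad S_n=\sum_{j\ge1}\Big(\frac k{k+j}\Big)^n\quad(n\ge2).$$
Stirling's formula gives $c_k\le(2\pi k)^{-1/2}$. Summing the moments of $\rho_n$ gives $S_n=\mathbf E[\rho_n/(1-\rho_n)]$. We shall also use the size-biasing identity
$$\mathbf E[G_k\,g(G_k)]=k\,\mathbf Eg(G_k+\eta). \tag{4.3}$$
Since $\mathbf P(G_k\le s<G_k+\eta)=s^ke^{-s}/\Gamma(k+1)$, it implies that $\mathbf E|G_k-k|=2kc_k$.

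Call a concave non-decreasing function $\Omega$ on $[0,\infty)$ *admissible* if
$$\|\mathcal L(G_{k+j})-\mathcal L(G_k)\|\le\Omega(j),\qquad j=0,1,2,\ldots$$
The function $\Omega(z)=c_kz$ is admissible. Indeed, the likelihood ratio of two gamma laws is monotone, so their distance is attained on a half-line. For $j=1$ it therefore equals $\sup_s s^ke^{-s}/\Gamma(k+1)=c_k$. Adding an independent variable cannot increase the distance, so the triangle inequality gives the general case.

**Lemma 8.** *Suppose $\widetilde H_0$ is either stochastically larger or stochastically smaller than $G_k$, and let $\delta=|\mathbf E\widetilde H_0-k|<\infty$. Then for $n\ge2$ and admissible $\Omega$,*
$$\|\mathcal L(\widetilde H_n)-\mathcal L(G_k)\|\le\Omega(\delta S_n).$$

**Proof.** Couple $\widetilde H_0$ monotonically with a stationary initial value, so that their distance $\Delta$ has mean $\delta$. Apply Proposition 6 to both, with the same $\rho_n$. We may take the two Poisson counts to be $N$ and $N+N'$, where $N'$ is conditionally Poisson with mean $\Delta\rho_n/(1-\rho_n)$. Given $\rho_n$, $N$ and $N'$, the distance between the two laws is
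$$\|\mathcal L(G_{k+N+N'})-\mathcal L(G_{k+N})\|\le\Omega(N').$$
Since $\mathbf EN'=\delta S_n$, Jensen's inequality completes the proof. ∎

**Proposition 9.** *If $\widetilde H_0=y\ge0$, then $\lambda^{-n}\|\mathcal L(\widetilde H_n)-\mathcal L(G_k)\|\to c_k|y-k|$ as $n\to\infty$.*

**Proof.** The transition operator $A\widetilde B$ is self-adjoint on $L^2(\mathcal L(G_k))$. By (4.1), it maps $s^j$ to $\frac k{k+j}s^j$ plus terms of lower degree. Hence the orthogonal polynomials of $G_k$ form an eigenbasis, with eigenvalues $k/(k+j)$.

The relative density $\tilde r_n$ of $\widetilde H_n$ is eventually bounded. For $y>0$ this holds for all $n\geq1$, by (2.1). For $y=0$, Proposition 6 gives $\tilde r_n\le\mathbf E(1-\rho_n)^{-k}$, which is finite for $n>k$ because $-k\log\rho_n$ has the law of $G_n$.

Since $\mathbf E\widetilde H_n-k=\lambda^n(y-k)$, we conclude that in $L^2$,
$$\tilde r_n(s)=1+\lambda^n(y-k)(s-k)/k+O\big((k/(k+2))^n\big).$$
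The result follows from $\mathbf E|G_k-k|=2kc_k$. ∎

## 5. Quantitative bounds from arbitrary starting points.

Let $\pi\in\mathcal C(k)$, let $X_0=x$, and write $h=h(x)$. The relative density of $H_n$ need no longer be monotone, so we split the distance into two one-sided parts. Define
$$D_n^{\pm}=\sup\big\{\mathbf P(H_n\in J)-\mathbf P(H\in J)\,;\ \mathbf 1_J\in\mathcal M^\pm\big\}.$$

**Lemma 10.** *For $n\ge1$, $\ \|P^n(x,\cdot)-\nu\|\le D_n^++D_n^-$.*

**Proof.** Suppose $\{g>1\}$ is an interval $I$. The function $t\mapsto\int_{[0,t]}(g-1)\,dW$ is non-positive to the left of $I$, non-decreasing on $I$, and non-increasing to the right of $I$. Hence $\{Bg>1\}$ is an interval, possibly empty. The same argument from the right, applied to $\int_s^\infty(g(t)-1)e^{-t}dt$, shows that $\{Ag>1\}$ is an interval.

By (2.1), $\{q_1>1\}$ is an interval. So the set $I_n$ on which the relative density of $H_n$ exceeds 1 is an interval, and the distance equals $\mathbf P(H_n\in I_n)-\mathbf P(H\in I_n)$. Now write $\mathbf 1_{I_n}=\mathbf 1_J+\mathbf 1_{J'}-1$, with $\mathbf 1_J\in\mathcal M^+$ and $\mathbf 1_{J'}\in\mathcal M^-$. ∎

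For $n\ge3$ and $h>0$, define
$$\kappa_n=k\Big(\sum_{i=2}^{n-1}\frac1{S_i}\Big)^{-1},\qquad \ell(h)=k-\mathbf E(G_k\mid G_k\le h),$$
and put $\ell(0)=k$.

**Proposition 11.** *For $n\ge3$ and admissible $\Omega$,*
$$D_n^-\le\Omega(\ell(h)S_n),\qquad D_n^+\le\Omega(h\kappa_n).$$

**Proof.** For the first bound, start the model from $\mathcal L(G_k\mid G_k\le h)$, or from $0$ if $h=0$. Then $\psi(\widetilde H_0)\le h=H_0$. So Proposition 4 applies with $\mathcal M=\mathcal M^-$, and the bound follows from (3.1) and Lemma 8.

For the second bound, we dominate the chain by one with non-decreasing relative densities. We then compare that chain with the model from the most favourable intermediate time.

*Step 1: domination.* Let $(T_j^+,H_j^+)_{j\ge1}$ be the chain for $\pi$ started from $\mathcal L(T_1^+)=\mathcal L(T\mid T>h)$. The relative densities $q_j$ of $T_j^+$ and $r_j=Aq_j$ of $H_j^+$ are bounded and non-decreasing. In particular, $\mathbf ET_j^+\ge\mathbf ET$.

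The variable $T_1^+-h$ has Lebesgue density proportional to $e^{-z}W(h+z)$ on $z>0$. Since $W$ is non-decreasing, this variable is stochastically larger than $\eta$. Hence $H_n^+$ is stochastically larger than $H_n$ for all $n\geq1$.

Since $W^{1/k}$ is concave, $W$ is log-concave, and so $W(h+z)/W(z)$ is non-increasing. Hence $T_1^+-h$ is stochastically smaller than $T$. Noting that $\mathbf ET\le k+1<\infty$, we obtain
$$\mathbf ET_1^+-\mathbf ET_j^+\le h,\qquad j\ge1. \tag{5.1}$$

*Step 2: comparison from time $j$.* Let $1\le j\le n-2$, and start the model with relative density $r_j\circ\psi\in\mathcal M^+$. Then $\psi(\widetilde H_0)$ has the law of $H_j^+$. Apply (3.1) and Lemma 8 to the remaining $n-j$ steps. Together with Step 1, this gives
$$D_n^+\le\Omega(\delta_jS_{n-j}),\qquad\text{where }\ \delta_j=\mathbf E[G_k\,r_j(\psi(G_k))]-k\ge0. \tag{5.2}$$

*Step 3: summing the $\delta_j$.* Since $\psi(G_k+\eta)\le\psi(G_k)+\eta$, the identity (4.3) gives
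$$\delta_j=k\,\mathbf Er_j(\psi(G_k+\eta))-k\le k\,(\mathbf Er_j(T)-1).$$
Let $\eta'$ be another independent Exp(1) variable. Using (4.3) with shape 1, we have
$$\begin{aligned}\mathbf Er_j(T)=\mathbf Eq_j(H+\eta+\eta')&=\mathbf E[\eta\,q_j(H+\eta)]=\mathbf E[(T-H)\,q_j(T)]\\&=\mathbf ET_j^+-\mathbf EH_j^+=\mathbf ET_j^+-\mathbf ET_{j+1}^++1 .\end{aligned}$$
Thus $\delta_j\le k(\mathbf ET_j^+-\mathbf ET_{j+1}^+)$, and (5.1) gives $\sum_{j=1}^{n-2}\delta_j\le kh$. Consequently
$$\min_{1\le j\le n-2}\delta_jS_{n-j}\le\frac{\sum_{j=1}^{n-2}\delta_j}{\sum_{j=1}^{n-2}1/S_{n-j}}\le h\kappa_n .$$
The second bound now follows from (5.2). ∎

**Theorem 12.** *Let $\pi\in\mathcal C(k)$, and put $h=\log(\sup\pi/\pi(x))$. Then*
$$\|P^n(x,\cdot)-\nu\|\le c_k\,\kappa_n\,(h+\ell(h)),\qquad n\ge3. \tag{5.3}$$
*The function $h+\ell(h)$ is non-decreasing, and is at most $\max(h,k)+\sqrt k$. Moreover, for $n>k+2$,*
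$$\lambda^n\le S_n\le\kappa_n\le\frac{n+k-1}{n-k-2}\,\lambda^n. \tag{5.4}$$

**Proof.** Clearly $S_n\ge\lambda^n$. Since $S_{i+1}\le\lambda S_i$, for every $n\geq3$ we have
$$\sum_{i=2}^{n-1}\frac1{S_i}\le\frac1{S_n}\sum_{j\ge1}\lambda^j=\frac k{S_n},$$
so that $S_n\le\kappa_n$. Hence (5.3) follows from Lemma 10 and Proposition 11, with $\Omega(z)=c_kz$.

Comparison with an integral gives
$$S_i\le\lambda^i\Big(1+\int_0^\infty\Big(1+\frac u{k+1}\Big)^{-i}du\Big)=\lambda^i\,\frac{k+i}{i-1}.$$
Putting $j=n-i$, and then including the non-positive terms with $j\ge n-1$, we get
$$\sum_{i=2}^{n-1}\frac1{S_i}\ge\frac{\lambda^{-n}}{n+k-1}\sum_{j\ge1}(n-1-j)\lambda^j=\frac{k(n-k-2)}{n+k-1}\,\lambda^{-n}.$$
This completes the proof of (5.4).

Finally, $h+\ell(h)=k+\mathbf E(h-G_k\mid G_k\le h)$. The conditional density of $h-G_k$ is proportional to $(h-z)^{k-1}e^z$ on $(0,h)$. As $k\geq 1$, these laws increase with $h$ in the likelihood ratio order. So $h+\ell(h)$ is non-decreasing. Since $\ell$ is non-increasing, it follows that $h+\ell(h)\le\max(h,k)+\ell(k)$. The median of $G_k$ is below $k$ (Chen and Rubin, 1986), so
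$$\ell(k)=kc_k/\mathbf P(G_k\le k)\le2kc_k\le\sqrt k .\qquad ∎$$

**Remark.** By Proposition 9, the rate $\lambda$ is optimal. For the model, the ratio of the right side of (5.3) to the left side tends to $(h+\ell(h))/|h-k|$ as $n\to\infty$. This limit equals 1 at $h=0$, and tends to 1 as $h\to\infty$. So neither the constant $c_k$ nor the linear growth in $h$ can be improved.

We now take $k=1$, and begin with a lower bound.

**Example 5.1.** Let $\pi(x)=e^{-x}$ on $[0,\infty)$, so that $yQ'(y)=-1$. The orthonormal eigenfunctions in the proof of Proposition 9 are the Laguerre polynomials $L_j$, with $L_1(x)=1-x$ and $L_2(x)=1-2x+x^2/2$. For $x>0$ the law $P(x,\cdot)$ has a bounded density with respect to $\nu$. We may therefore evaluate the eigenfunction expansion at $x$, to get
$$P^n(x,[0,1])-\nu([0,1])=\sum_{j\ge1}\frac{a_jL_j(x)}{(j+1)^n},\qquad a_j=\int_0^1L_j(s)e^{-s}ds .$$
Here $a_1=1/e$ and $a_2=1/(2e)$. Also $\sum_{j\ge1}a_j^2\le1/4$, this sum being the variance of an indicator.

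We bound the terms with $j\ge3$ by the Cauchy–Schwarz inequality and the estimate $|L_j(x)|\le e^{x/2}$ for $x\geq0$ (Szegő, 1975, Section 7.21). For $n\ge7$ we have $\sum_{i\ge4}(4/i)^{2n}<1.05$, and so
$$\|P^n(x,\cdot)-\nu\|\ge\frac1e\Big(\frac{x-1}{2^n}-\frac{L_2(x)}{2\cdot3^n}\Big)-\frac{0.52\,e^{x/2}}{4^n}.$$
Since $L_2(5)=3.5$ and $L_2(10)=31$, this yields
$$\|P^7(5,\cdot)-\nu\|>0.0108,\qquad\|P^8(10,\cdot)-\nu\|>0.0108. \tag{5.5}$$
∎

In our notation, the starting condition in Theorems 10 and 12 of Roberts and Rosenthal (1999) is
$$\mathbf E\exp\big(\max(h(x),H)/10\big)\le3. \tag{5.6}$$
They also give the simpler sufficient condition $\pi(x)/\sup\pi\ge0.0025$. We can now determine the optimal number of iterations under each.

**Theorem 13.** *Let $\pi$ be bounded with $yQ'(y)$ non-increasing, or more generally let $\pi\in\mathcal C(1)$.*

*(a) If $x$ satisfies (5.6), then $\|P^9(x,\cdot)-\nu\|<0.0087$.*

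*(b) If $\pi(x)/\sup\pi\ge0.0025$, then $\|P^8(x,\cdot)-\nu\|<0.01$.*

*In each case, no smaller number of iterations guarantees a distance of at most $0.01$, even for the density $e^{-x}$.*

**Proof.** For $k=1$ we have
$$c_1=1/e,\qquad h+\ell(h)=\frac h{1-e^{-h}},\qquad S_i=\zeta(i)-1,$$
where $\zeta$ is the Riemann zeta function. For $i=2,\ldots,8$, the values of $1/S_i$ exceed
$$1.55,\quad4.94,\quad12.14,\quad27.07,\quad57.65,\quad119.77,\quad245.25$$
respectively. Hence $\kappa_8<1/223$ and $\kappa_9<1/468$.

Condition (5.6) implies $h\le10\log3$, so $h+\ell(h)<10.987$. By (5.3), the distance in (a) is less than $10.987/(468e)<0.0087$. In (b) we have $h\le\log400$, so $h+\ell(h)<6.007$. The distance is then less than $6.007/(223e)<0.00992$.

For $\pi(x)=e^{-x}$ and $x=10$, the left side of (5.6) equals $e+e^{-9}/9<3$. Also $e^{-5}>0.0025$. The distance to stationarity is non-increasing in $n$, so optimality follows from (5.5). ∎

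**Remarks.**

1. Condition (5.4) of Roberts and Rosenthal (1999) implies that $yQ'(y)$ is non-increasing, by their Proposition 11. So part (a) covers every target and starting point covered by their Theorem 12.

2. The polar slice sampler for a Lebesgue density $p$ is the case $m(dx)=\|x\|^{1-d}dx$ and $\pi(x)\propto\|x\|^{d-1}p(x)$. Suppose $p$ is spherically symmetric and log-concave. Then $\pi$ is a log-concave function of the radius, and the radial part of $m$ is a multiple of Lebesgue measure. So $\pi\in\mathcal C(1)$, and Theorem 13 applies in every dimension. This is the setting of the 525 iterations of Roberts and Rosenthal (2002).

## 6. Log-concave targets in high dimensions.

In dimension $d$, typical values of $h(x)$ can be of order $d$. For $a\ge0$, we therefore let $\Delta_d(n,a)$ be the supremum of $\|P^n(x,\cdot)-\nu\|$ over all log-concave densities $\pi$ on $\mathbf R^d$ and all $x$ with $\pi(x)\ge e^{-ad}\sup\pi$.

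Let $\Phi$ be the standard normal distribution function, and put $\omega(z)=2\Phi(z/2)-1$ for $z\geq0$. This is the distance between $N(z,1)$ and $N(0,1)$.

**Theorem 14.** *Fix $a\ge0$ and $s\in\mathbf R$, and let $n=\lfloor\frac12d\log d+sd\rfloor$. Then*
$$\lim_{d\to\infty}\Delta_d(n,a)=\omega\big(\max(1,a)\,e^{-s}\big).$$
*Hence the least number of iterations which guarantees a distance of at most $\epsilon\in(0,1)$ is*
$$\tfrac12d\log d+d\log\frac{\max(1,a)}{\omega^{-1}(\epsilon)}+o(d).$$

**Proof.** Take $k=d$. By (5.4), both $\sqrt d\,S_n$ and $\sqrt d\,\kappa_n$ tend to $e^{-s}$.

*Upper bound.* The distance $\|\mathcal L(G_{d+j})-\mathcal L(G_d)\|$ is attained on a half-line, and is non-decreasing in $j$. By the central limit theorem, it tends to $\omega(z)$ whenever $j/\sqrt d\to z$. Since $\omega$ is continuous and increases to 1, it follows that
$$\epsilon_d=\sup_{j\geq0}\big|\,\|\mathcal L(G_{d+j})-\mathcal L(G_d)\|-\omega(j/\sqrt d)\big|\to0 .$$
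The function $\Omega(z)=\omega(z/\sqrt d)+\epsilon_d$ is admissible. As $\ell(h)\le d$ and $h\le ad$, Proposition 11 gives
$$D_n^-\le\omega(e^{-s})+o(1),\qquad D_n^+\le\omega(ae^{-s})+o(1),$$
uniformly in $\pi$ and $x$.

One of these two terms is always negligible. Let $M$ be the median of $G_d$. By the Cauchy–Schwarz inequality, the laws $\mathcal L(G_d\mid G_d\le M)$ and $\mathcal L(G_d\mid G_d>M)$ have means within $\sqrt d$ of $d$. If $\psi(M)\le h$, start the model from the first law and apply Proposition 4 with $\mathcal M^-$. Otherwise start it from the second and use $\mathcal M^+$. Lemma 8 then gives
$$\min(D_n^-,D_n^+)\le c_d\sqrt d\,S_n\to0 .$$
The upper bound follows from Lemma 10.

*Lower bound.* Start the model at $y_d$, where $y_d/d\to b\geq0$. The variable $-\log\rho_n$ has mean $n/d$ and variance $n/d^2\to0$. So in Proposition 6 we have $\sqrt d\,\rho_n\to e^{-s}$ and $N/\sqrt d\to be^{-s}$ in probability. Consequently
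$$(\widetilde H_n-d)/\sqrt d\ \Rightarrow\ N\big((b-1)e^{-s},1\big).$$
Since $(G_d-d)/\sqrt d\Rightarrow N(0,1)$, testing half-lines gives
$$\liminf_{d\to\infty}\|\mathcal L(\widetilde H_n)-\mathcal L(G_d)\|\ge\omega(|b-1|e^{-s}). \tag{6.1}$$
For $a\le1$, take $\pi(x)=e^{-\|x\|}$ and start at the origin, so that $b=0$.

For $a>1$, put $c=d-d^{3/4}$, and take the log-concave density $\pi(x)=\exp(-(\|x\|-c)_+)$. Start at a point with $\|x\|=c+ad$. The radius $R_j=\|X_j\|$ satisfies
$$R_{j+1}=U^{1/d}\big(\max(R_j,c)+\eta\big).$$
It therefore agrees with the chain (4.1) started at $c+ad$, until that chain falls below $c$.

The latter chain is stochastically larger than the model started from $\mathcal L(G_d\mid G_d\le M)$, whose relative density never exceeds 2. Also $\mathbf P(G_d<c)\le e^{-\sqrt d/2}$, by Chernoff's bound. Hence
$$\mathbf P(R_n\ne\widetilde H_n)\le2ne^{-\sqrt d/2}\to0 .$$
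The stationary radius has density proportional to $r^{d-1}e^{-\max(r,c)}$, so its law is within $\mathbf P(G_d<c)$ of $\mathcal L(G_d)$. Now (6.1), with $b=1+a$, gives the lower bound $\omega(ae^{-s})$.

The last assertion of the theorem follows because $\Delta_d(n,a)$ is non-increasing in $n$. ∎

## 7. Discussion and conclusions.

For a start at the mode or from a tempered law, we have found the slowest target in each class $\mathcal C(k,\beta)$. The same target is slowest at every iteration and in every $f$-divergence. For the class and starting condition of Roberts and Rosenthal (1999), exactly 9 iterations are needed to guarantee 1% accuracy. For log-concave densities on $\mathbf R^d$, started anywhere with $\pi(x)\ge e^{-d}\sup\pi$, the corresponding number is $\frac12d\log d+(3.686\ldots+o(1))\,d$.

We have not found the exact worst-case distance for fixed $n$ and $k$ when the chain starts at a point away from the mode. In that case Theorem 12 is an upper bound, which is sharp in the limits described after it. The flat-topped density in Section 6 shows that the model is not always the slowest target from such points. Indeed, for $a>2$ it produces a limiting normal shift of $ae^{-s}$, whereas the model started at the same value of $h$ produces $(a-1)e^{-s}$.

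All of these results assume exact sampling from each slice. They do not account for the cost of that step, and they do not cover samplers with several auxiliary variables.

## Appendix

**Proof of Lemma 2.** Let $F$ be the distribution function of $H$. By Fubini's theorem,
$$ZF(t)=e^{-t}W(t)+\int_0^te^{-s}W(s)\,ds,\qquad Z(1-F(t))=\int_t^\infty e^{-s}\big(W(s)-W(t)\big)\,ds. \tag{A.1}$$
Put $R=W^{1/k}$, which is differentiable almost everywhere. Fix $t>0$ at which $R$ is differentiable and $F(t)<1$, and let $\sigma=R'(t)/R(t)$.

The function $R$ is concave in $e_\beta$, and $e_\beta(t+z)-e_\beta(t)=e_\beta'(t)\,e_\beta(z)$. The tangent line at $t$ therefore gives
$$W(t+z)\le W(t)\,\big(1+\sigma e_\beta(z)\big)_+^k,\qquad z\in\mathbf R, \tag{A.2}$$
where $W$ is taken to be zero on the negative half-line. In particular $\sigma>0$, since otherwise (A.1) would give $F(t)=1$.

We have $ZF'(t)=k\sigma e^{-t}W(t)$. So (A.1) and (A.2) imply
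$$\frac{F(t)}{F'(t)}\le\alpha_-(\sigma):=\frac1{k\sigma}\Big(1+\int_{-\infty}^0e^{-z}\big(1+\sigma e_\beta(z)\big)_+^k\,dz\Big),$$
$$\frac{1-F(t)}{F'(t)}\le\alpha_+(\sigma):=\int_0^\infty e^{-z}\,\frac{(1+\sigma e_\beta(z))^k-1}{k\sigma}\,dz .$$
The function $\alpha_-$, which may take the value $\infty$, is non-increasing because $e_\beta(z)<0$ for $z<0$. The function $\alpha_+$ is non-decreasing because $u\mapsto u^k$ is convex. For the model, (A.2) is an equality at every $t>0$, and hence so are both of these bounds.

Let $\Lambda=\widetilde F^{-1}\circ F$ on the interval $\{t>0\,;\ F(t)<1\}$. Put $y=\Lambda(t)$ and $\tilde\sigma=\widetilde R'(y)/\widetilde R(y)$. If $\sigma\ge\tilde\sigma$, then
$$\frac{F(t)}{F'(t)}\le\alpha_-(\tilde\sigma)=\frac{\widetilde F(y)}{\widetilde F'(y)}.$$
If $\sigma\le\tilde\sigma$, then
$$\frac{1-F(t)}{F'(t)}\le\alpha_+(\tilde\sigma)=\frac{1-\widetilde F(y)}{\widetilde F'(y)}.$$
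Since $F(t)=\widetilde F(y)$, both cases give $F'(t)\ge\widetilde F'(y)$. Thus $\Lambda'\ge1$ almost everywhere. As $\Lambda$ is non-decreasing, it follows that $\Lambda(t')-\Lambda(t)\ge t'-t$ for $t<t'$ in its domain.

Now define $\psi(y)=\inf\{t\ge0\,;\ F(t)\ge\widetilde F(y)\}$. This function is non-decreasing, and $\psi(0)=0$. Since $\widetilde F$ is continuous, $\psi(\widetilde H)$ has the law of $H$. If $\psi(y)<t<t'<\psi(y')$, then $\widetilde F(y)\le F(t)\le F(t')<\widetilde F(y')<1$. Hence
$$t'-t\le\Lambda(t')-\Lambda(t)\le y'-y .$$
Letting $t\downarrow\psi(y)$ and $t'\uparrow\psi(y')$ shows that $\psi$ is 1-Lipschitz. ∎
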